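# A Sharp Converse to the Stability Theorem for the Ensemble Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field ensemble Kalman filter is known to be accurate, along any bounded data record, when the true filter is close to Gaussian. We ask whether accuracy along a single data record forces closeness to Gaussian, and answer this question for nonlinear dynamics with linear observations. The filter is exact if and only if every forecast is Gaussian in the observed directions and independent of the remaining ones. This rigidity is only logarithmically stable. An error $\delta$ forces a distance of at most $C(\log 1/\delta)^{-\alpha}$ from that structure, where $\alpha\in\{\frac14,\frac12,\frac34,1\}$ is determined by the state dimension and the rank of the observation matrix. For a scalar state the bound is $C\exp(-c\sqrt{\log 1/\delta})$. All five rates are attained by models arbitrarily close to linear. In these models the ensemble Kalman filter is superpolynomially more accurate than every Gaussian approximation.

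## 1. Introduction

### 1.1 Literature Review, Contributions and Outline

The ensemble Kalman filter [7] replaces Bayes' rule by an affine transport of particles. As the ensemble grows it converges to a mean field limit [12, 14, 9], which in general differs from the true filter. Carrillo, Hoffmann, Stuart and Vaes [5] bounded this difference by the distance of the true joint law of state and observation from its Gaussian projection. Calvello, Monmarché, Stuart and Vaes [4] extended this stability theorem to vector fields of linear growth and deduced error estimates for near-linear models. Both papers work with a fixed data record. For linear detectable models with non-Gaussian initial law, Hoffmann, Park and Stuart [8] proved contraction towards the Gaussians and, in continuous time, asymptotic accuracy. These results give sufficient conditions for accuracy.

The closest work on necessary conditions is by Jorgensen and Marzouk [10]. They show that the update with gain $K$ is exact for *almost every* datum precisely when $u-Ky$ is independent of $y$. For linear observations this is an independence of linear forms, the subject of Bernstein's theorem and its stability theory [13]. Similarly, a nearly linear Bayes estimator forces a nearly Gaussian prior [3, 1]. All of these statements constrain the posterior as a function of the datum. A converse to the theorem of [4] has access to only one posterior per step. To our knowledge that problem has not been studied, even for zero error.

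Our contributions, for a linear observation operator, are as follows.

1. Theorem 2.1 identifies the priors for which the analysis step is exact at one datum, and gives a modulus of stability.
2. Theorem 2.2 is the resulting converse to [4, Theorem 2.1], for arbitrary dynamics of linear growth.
3. Theorem 2.4 shows that the modulus is optimal in every dimension and rank, already in the near-linear setting.

The starting point is that, relative to the Gaussian projection of the prior, the ensemble Kalman update acts as a Gaussian convolution. Exactness is therefore a convolution equation of the type studied by Choquet and Deny [6]. A reduction to a convolution equation also appears in the study of linear estimators in [2]. The main difficulty here is that an error $\delta$ gives the equation only approximately, with an unknown eigenvalue, on a ball of radius about $\sqrt{\log 1/\delta}$. The equation has many oscillating solutions, and the five rates measure how much of them positivity on this ball permits.

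Section 2 contains the theorems and Section 3 some open questions. Technical results are proved in the appendices.

### 1.2 Notation

Let $g(u)=1+|u|^2$. For a signed measure $\sigma$ we write $\sigma[\phi]=\int\phi\,d\sigma$, $\|\sigma\|_1=|\sigma|[1]$ and $\|\sigma\|_g=|\sigma|[g]$. The metric of [4, 5] is $d_g(\mu,\nu)=\|\mu-\nu\|_g$.

The mean, covariance, $k$th absolute moment and characteristic function of $\nu$ are $\mathcal M(\nu)$, $\mathcal C(\nu)$, $\mathcal M_k(\nu)$ and $\widehat\nu$. Its Gaussian projection is $\mathsf G\nu=\mathcal N(\mathcal M(\nu),\mathcal C(\nu))$. Gaussian measures are identified with their densities, and $B_\rho$ is the centred ball of radius $\rho$. For $R\ge1$, $\mathcal K_R$ is the set of probability measures on $\mathbb R^d$ with $\mathcal M_4(\nu)\le R$ and $\mathcal C(\nu)\succeq I/R$. Positive constants $c,C$ may change from line to line.

### 1.3 Filtering Distribution

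Consider the model
$$u_{j+1}=\Psi_j(u_j)+\xi_j,\qquad y_{j+1}=Hu_{j+1}+\eta_{j+1},$$
with $u_j\in\mathbb R^d$. The variables $u_0\sim\mu_0$, $\xi_j\sim\mathcal N(0,\Sigma)$ and $\eta_j\sim\mathcal N(0,\Gamma)$ are independent. Throughout, $\Sigma,\Gamma\succ0$ and $r=\operatorname{rank}H\ge1$.

Let $\mathsf P_j\mu$ be the law of $\Psi_j(u)+\xi_j$ for $u\sim\mu$. Let $\mathsf L_y\nu$ be the probability measure proportional to $\exp(-\frac12|\Gamma^{-1/2}(y-Hu)|^2)\,\nu(du)$. Given data $y_1^\dagger,\dots,y_J^\dagger$, the true filter is
$$\mu_{j+1}=\mathsf L_{y^\dagger_{j+1}}\mathsf P_j\mu_j .$$

## 2. The Ensemble Kalman Filter

### 2.1 The Algorithm

For a matrix $K$, let $\mathsf T_{y,K}\nu$ be the law of $u+K(y-Hu-\eta)$, where $u\sim\nu$ and $\eta\sim\mathcal N(0,\Gamma)$ are independent. This operator extends linearly to signed measures. Set
$$K(\nu)=\mathcal C(\nu)H^{\mathsf T}\big(H\mathcal C(\nu)H^{\mathsf T}+\Gamma\big)^{-1},\qquad \mathsf T_y\nu=\mathsf T_{y,K(\nu)}\nu .$$
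The mean field ensemble Kalman filter of [4] is
$$\mu^{\rm EK}_{j+1}=\mathsf T_{y^\dagger_{j+1}}\mathsf P_j\mu_j^{\rm EK},\qquad \mu_0^{\rm EK}=\mu_0 .$$

We also need a Gaussian projection that acts only on observed directions. For $\mathcal C=\mathcal C(\nu)\succ0$, put $\Pi=\mathcal CH^{\mathsf T}(H\mathcal CH^{\mathsf T})^{+}H$, where $+$ denotes the pseudoinverse. Define
$$\mathsf G_H\nu=\operatorname{Law}\big(\Pi u'+(I-\Pi)u\big),\qquad u\sim\nu,\ \ u'\sim\mathsf G\nu\ \text{ independent}.$$
Thus $\nu=\mathsf G_H\nu$ means that $Hu$ is Gaussian and independent of the regression residual $(I-\Pi)u$. We compare the *error* and the *defect*,
$$\mathcal E(\nu,y)=d_g(\mathsf T_y\nu,\mathsf L_y\nu),\qquad \mathcal D(\nu)=d_g(\nu,\mathsf G_H\nu).$$

The comparison involves the modulus defined by $\omega(0)=0$ and
$$\omega(\delta)=\begin{cases}\exp\big(-c\sqrt{\log(e+1/\delta)}\,\big),&d=1,\\[2pt] \big(\log(e+1/\delta)\big)^{-\alpha},&d\ge2,\end{cases}$$
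with the following exponents.

| | $r=d=2$ | $r=d\ge3$ | $1=r<d$ | $2\le r<d$ |
|---|---|---|---|---|
| $\alpha$ | $1$ | $3/4$ | $1/2$ | $1/4$ |

It is convenient to write $\omega_L=e^{-cL}$ if $d=1$ and $\omega_L=L^{-2\alpha}$ otherwise.

**Assumption H.** The data satisfy $|y_j^\dagger|\le\kappa_y$, the maps $\Psi_j$ are measurable with $|\Psi_j(u)|\le\kappa_\Psi(1+|u|)$, and $\mathcal M_4(\mu_0)<\infty$.

### 2.2 Rigidity Theorem: Analysis Step

**Theorem 2.1 (Rigidity: Analysis Step).**

(i) *Let $\nu$ have finite second moments and $\mathcal C(\nu)\succ0$, and fix any $y$. Then $\mathsf T_y\nu=\mathsf L_y\nu$ if and only if $\nu=\mathsf G_H\nu$. In particular, exactness at one datum implies exactness at all data.*

(ii) *There are $c,C$, depending only on $R,H,\Gamma$, such that for all $\nu\in\mathcal K_R$ and $|y|\le R$,*
$$\mathcal E(\nu,y)\le C\,\mathcal D(\nu),\qquad \mathcal D(\nu)\le C\,\omega\big(\mathcal E(\nu,y)\big).$$

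The proof uses the following results from Appendix B. In items 2–4, $L$ is large and $\mathcal E(\nu,y)\le e^{-C_*L^2}$ for a suitable constant $C_*$.

1. In suitable affine coordinates, $\mathsf T_y$ is conjugate to a Gaussian convolution. It is exact on $\mathsf G_H\nu$ (Lemma B.1).
2. Iterating this convolution about $L$ times represents $\nu$, up to an error $Ce^{-L}$, as a Gaussian mixture whose centres have variance $O(1/L)$ (Lemma B.2).
3. By analyticity in the number of iterations, the convolution equation can be replaced by an elliptic equation (Lemma B.3).
4. It follows that $\|\nu-\mathsf G_H\nu\|_1\le CL^{-1/2}$ under second moment bounds alone, and that $\mathcal D(\nu)\le C\omega_L$ on $\mathcal K_R$ (Lemmas B.4–B.6).

*Proof of Theorem 2.1.* The measures $\nu$ and $\mathsf G_H\nu$ have the same covariance, hence the same gain $K$. By item 1 and Lemma A.1,
$$\mathcal E(\nu,y)\le d_g(\mathsf T_{y,K}\nu,\mathsf T_{y,K}\mathsf G_H\nu)+d_g(\mathsf L_y\mathsf G_H\nu,\mathsf L_y\nu)\le C\mathcal D(\nu).$$
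This step uses only second moments. If $\mathcal E=0$, letting $L\to\infty$ in item 4 gives $\nu=\mathsf G_H\nu$, which proves (i).

If $\mathcal E$ is positive and small, apply item 4 with $L^2=C_*^{-1}\log(1/\mathcal E)$. Otherwise $\omega(\mathcal E)\ge c$, and the claim holds because $\mathcal D$ is bounded on $\mathcal K_R$. ∎

### 2.3 Converse Stability Theorem: Mean Field Ensemble Kalman Filter

**Theorem 2.2 (Converse Stability).** *Under Assumption H, let*
$$\delta_J=\max_{1\le j\le J}d_g(\mu_j^{\rm EK},\mu_j),\qquad \varepsilon_J=\max_{0\le j<J}\mathcal D(\mathsf P_j\mu_j).$$
*There are $c,C$, depending only on $\mathcal M_4(\mu_0),\kappa_y,\kappa_\Psi,H,\Sigma,\Gamma,J$, such that*
$$\delta_J\le C\varepsilon_J,\qquad \varepsilon_J\le C\,\omega(\delta_J).$$

*Proof.* By induction, both filters have bounded fourth moments up to time $J$. Indeed, the $\Psi_j$ grow linearly, the gain is bounded in terms of second moments, and $\mathsf L_y\nu\le C\nu$ by Lemma A.1(b). All forecasts have covariance at least $\Sigma$, so they lie in a common $\mathcal K_R$.

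Write $y=y^\dagger_{j+1}$. The triangle inequality and Lemma A.1 give
$$\big|d_g(\mu^{\rm EK}_{j+1},\mu_{j+1})-\mathcal E(\mathsf P_j\mu_j,y)\big|\le d_g(\mathsf T_y\mathsf P_j\mu_j^{\rm EK},\mathsf T_y\mathsf P_j\mu_j)\le C\,d_g(\mu_j^{\rm EK},\mu_j).$$
The first claim follows by induction from Theorem 2.1(ii). The display also gives $\mathcal E(\mathsf P_j\mu_j,y)\le C\delta_J$. The second claim then follows from Theorem 2.1(ii), since $\omega$ is increasing and $\omega(C\delta)\le C'\omega(\delta)$. ∎

To compare with [4], let $\mathsf Q\nu$ be the law of $(u,Hu+\eta)$. If $r=d$, then $\mathsf G_H=\mathsf G$. Since $\mathsf{GQ}=\mathsf{QG}$, we get $\mathcal D(\nu)\le d_g(\mathsf Q\nu,\mathsf{GQ}\nu)\le C\mathcal D(\nu)$. So $\varepsilon_J$ is, up to constants, the right-hand side of [4, Theorem 2.1]. If $r<d$, Theorem 2.1(i) shows that no converse with $\mathsf G$ in place of $\mathsf G_H$ can hold. However, the dynamics may expose the unobserved directions over time.

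**Corollary 2.3.** *Let $\Psi_j(u)=Mu$, with $M$ invertible and $(M,H)$ observable, and let $\mathcal M_2(\mu_0)<\infty$. If $\mu_j^{\rm EK}=\mu_j$ for $j=1,\dots,d$ along one data record, then $\mu_0$ is Gaussian.*

*Proof.* Put $\chi_\nu=\widehat\nu/\widehat{\mathsf G\nu}$. The forecast $\nu_j=\mathsf P_{j-1}\mu_{j-1}^{\rm EK}$ is the law of $M_ju_0$ plus an independent Gaussian. Here $M_1=M$ and $M_{j+1}=M(I-K(\nu_j)H)M_j$ are invertible. Hence $\chi_{\nu_j}(z)=\chi_{\mu_0}(M_j^{\mathsf T}z)$.

By Theorem 2.1(i), $\chi_{\nu_j}$ is invariant under translations in the range of $H^{\mathsf T}$. So $\chi_{\mu_0}$ is invariant under translations in the range of $(HM_j)^{\mathsf T}$. If $HM_jv=0$ for all $j\le d$, then inductively $M_jv=M^jv$, and observability gives $v=0$. These ranges therefore span $\mathbb R^d$, and $\chi_{\mu_0}\equiv1$. ∎

### 2.4 Sharpness: The Near-Linear Setting

Let $\mu_0$ be a nondegenerate Gaussian and $\Psi_\star$ an invertible affine map. Let $\nu_\star$ be the corresponding Gaussian forecast. We call the datum *centred* if $H^{\mathsf T}\Gamma^{-1}(y_1^\dagger-H\mathcal M(\nu_\star))=0$.

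**Theorem 2.4 (Sharpness).** *Fix a datum, which may be arbitrary if $d=1$, is centred if $1=r<d$, and is not centred if $r\ge2$. For every $\epsilon>0$ there is $c'>0$ with the following property. For all small $\delta>0$ there is a map $\Psi_0$ with $\|\Psi_0-\Psi_\star\|_{L^\infty}\le\epsilon$ such that*
$$d_g(\mu_1^{\rm EK},\mu_1)\le\delta,\qquad \mathcal D(\mathsf P_0\mu_0)\ge c'\omega(\delta),\qquad \inf_{G\ \mathrm{Gaussian}}d_g(G,\mu_1)\ge c'\omega(\delta).$$
*For $d=1$, the constant in the exponent of $\omega$ may differ from that in Theorem 2.1.*

For example, if $r=d\ge3$, the smallest error compatible with a defect of at least $t$ is $\exp(-\Theta(t^{-4/3}))$ as $t\to0$. Taking the first $J-1$ steps affine shows that Theorem 2.2 is sharp for every $J$.

The proof uses two results.

1. The convolution equation has oscillating solutions that leave the first two moments unchanged, have size $\omega_L$, and keep the density positive on $B_{2L}$ (Lemma C.1).
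2. A perturbation of a Gaussian with small logarithmic gradient is its image under a map uniformly close to the identity (Lemma A.2).

*Proof of Theorem 2.4.* We use the coordinates and notation of Lemma B.1 for $\nu_\star$ and $y=y_1^\dagger$. In these coordinates $\Psi_\star(u_0)\sim\mathcal N(0,S)$ for some $S\succ0$, and the model noise is $\mathcal N(0,I-S)$. Constants may depend on the fixed model and on $\epsilon$.

**Step 1: the dynamics.** Take $\Lambda=\Lambda'+a\delta_{\theta_*}$ from Lemma C.1, with parameter $\epsilon'\le1/2$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B_L$, supported in $B_{2L}$, with $|\nabla\chi|\le1$. By (P3),
$$\varrho=1+\chi\,\Lambda'e_\theta^S+a\,e^S_{\theta_*}$$
is positive and satisfies $|\nabla\log\varrho|\le4\epsilon'$. Let $\mathcal T$ be the map from Lemma A.2 and set $\Psi_0=\mathcal T\circ\Psi_\star$. For small $\epsilon'$, this is within $\epsilon$ of $\Psi_\star$.

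Since $|\Lambda'e^S_\theta(u)|\le Ce^{C|u|}$, removing the cutoff changes $\varrho\,\mathcal N(0,S)$ by $O(e^{-cL^2})$ in $\|\cdot\|_g$. The resulting signed measure has mass one by (P2). Convolution with $\mathcal N(0,I-S)$ maps $e^S_\theta\mathcal N(0,S)$ to $e^I_\theta\mathcal N(0,I)$. Therefore $\nu=\mathsf P_0\mu_0$ satisfies
$$\|\nu-\nu^\circ\|_g\le Ce^{-cL^2},\qquad \nu^\circ=(1+\Lambda e^I_\theta)\,\mathcal N(0,I).\tag{2.1}$$
By (P2), $\nu^\circ$ has mean zero and covariance $I$. Hence $\|K(\nu)-K(\nu_\star)\|\le Ce^{-cL^2}$.

**Step 2: the error.** We have $p_1*e^I_\theta=e^{q(\theta)}e^I_\theta$. By (P1) and Lemma B.1,
$$\mu^\circ:=\mathsf T_{y,K(\nu_\star)}\nu^\circ=(\gamma^+/\gamma)\,\nu^\circ .$$
The first expression shows that $\mu^\circ$ has mass one. With (2.1) and Lemma A.1(a, c), it also gives $\|\mu_1^{\rm EK}-\mu^\circ\|_g\le Ce^{-cL^2}$. Since $\gamma^+/\gamma$ is bounded, the second expression gives $\|\mu_1-\mu^\circ\|_g\le Ce^{-cL^2}$. The error is thus at most $\delta$ for $L=C\sqrt{\log1/\delta}$.

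**Step 3: the lower bounds.** We have $\widehat{\nu^\circ}(z)=e^{-|z|^2/2}(1+\Lambda e^{iz\cdot\theta})$. By (P4), there is a fixed real $z$ with $|\Lambda e^{iz\cdot\theta}|\ge c\omega_L$ for large $L$.

By (2.1), $\Pi$ is within $Ce^{-cL^2}$ of the projection onto the first $r$ coordinates. Together with (P2), this gives
$$\widehat{\mathsf G_H\nu}(z)=\widehat{\mathsf G\nu}(\Pi^{\mathsf T}z)\,\widehat\nu\big((I-\Pi)^{\mathsf T}z\big)=e^{-|z|^2/2}+O(e^{-cL^2}).$$
Thus $\mathcal D(\nu)\ge c\omega_L$.

Finally, $\mu^\circ$ has the same first two moments as the Gaussian $\mu_\star=\mathsf L_y\nu_\star$. At $z'=\operatorname{diag}(A,I)^{-1}z$ we have $\widehat{\mu^\circ}(z')=\widehat{\mu_\star}(z')(1+\Lambda e^{iz\cdot\theta})$. Suppose $G$ is Gaussian with $d_g(G,\mu_1)=t\le1$. Its mean and covariance are within $C(t+e^{-cL^2})$ of those of $\mu_\star$, and hence so is its characteristic function at $z'$. It follows that $c\omega_L\le C(t+e^{-cL^2})$, which proves the last bound. ∎

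## 3. Discussion and Future Directions

Along a fixed data record, the mean field error and the defect vanish together, but they are not polynomially comparable. Three questions remain.

1. The converse cannot extend unchanged to nonlinear observations. Take $\nu=\mathcal N(0,1)$, $h(u)=(u,\epsilon\cos|u|,\epsilon\sin|u|)$, $\Gamma=I$ and $y=(y_1,0,0)$. The gain is $(\frac12,0,0)$ and the likelihood is proportional to $e^{-(y_1-u)^2/2}$. The update is exact, although the joint law is not Gaussian. How many data values are needed to restore rigidity?
2. The dynamics in Theorem 2.4 depend on the datum and are nonlinear at one step. It is open whether one autonomous map can maintain a comparable gap between error and defect over many steps.
3. For $d=1$, we have not determined the optimal constant in the exponent.

## Appendix A. Auxiliary Results

The first lemma is a simple version, for linear observations, of the continuity estimates in [4, Appendix B].

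**Lemma A.1.** *Let $|y|,\|K\|,\|K'\|\le R$ and $|\Psi_j(u)|\le R(1+|u|)$. The following hold with $C=C(R,H,\Sigma,\Gamma)$. Constants in statements not involving $\mathsf P_j$ do not depend on $\Sigma$.*

(a) *The operators $\mathsf P_j$ and $\mathsf T_{y,K}$ have norm at most $C$ for $\|\cdot\|_g$.*

(b) *If $\mathcal M_2(\nu),\mathcal M_2(\nu')\le R$, then $\mathsf L_y\nu\le C\nu$ and*
$$d_g(\mathsf L_y\nu,\mathsf L_y\nu')+\|K(\nu)-K(\nu')\|\le Cd_g(\nu,\nu').$$

(c) *If $\mathcal M_4(\mu)\le R$, then $d_g(\mathsf T_{y,K}\mathsf P_j\mu,\mathsf T_{y,K'}\mathsf P_j\mu)\le C\|K-K'\|$.*

*Proof.* (a) Both Markov kernels map $g$ to a function bounded by $Cg$.

(b) The likelihood is at most one, and its integral is at least $c$ by Jensen's inequality. The metric $d_g$ controls the first two moments, and the gain is a smooth function of the covariance.

(c) The measure $\mathsf T_{y,K}\mathsf P_j\mu$ is the mixture, over $v\sim\mu$, of
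$$\mathcal N\big((I-KH)\Psi_j(v)+Ky,\ (I-KH)\Sigma(I-KH)^{\mathsf T}+K\Gamma K^{\mathsf T}\big).$$
This covariance is positive definite for every $K$, hence uniformly so for $\|K\|\le R$. The derivative of the density in $K$ therefore has $g$-norm at most $C(1+|v|^3)$. ∎

Bounds of the next type are known; see [11]. We include a short proof.

**Lemma A.2.** *Let $S\succ0$, and let $\varrho>0$ be $C^1$ with $|\nabla\log\varrho|\le\epsilon$. There is a map $\mathcal T$ with $|\mathcal T(u)-u|\le C(S)\epsilon$ that pushes $\mathcal N(0,S)$ to the probability measure proportional to $\varrho\,\mathcal N(0,S)$.*

*Proof.* By a linear change of variables we may take $S=I$. Use the Knothe–Rosenblatt map. Integrating out variables preserves the log-Lipschitz bound. So each one-dimensional conditional law of the target is $e^{\phi}\mathcal N(0,1)$ with $|\phi'|\le\epsilon$. By monotonicity of likelihood ratios, it lies stochastically between $\mathcal N(-\epsilon,1)$ and $\mathcal N(\epsilon,1)$. Each coordinate therefore moves by at most $\epsilon$. ∎

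## Appendix B. Technical Results for Theorem 2.1

Throughout this appendix, $\mathcal M_2(\nu)\le R$, $\mathcal C(\nu)\succeq I/R$ and $|y|\le R$. Constants depend only on $R,H,\Gamma$.

### B.1 Reduction to a Convolution Equation

**Lemma B.1 (Normal Form).** *There are affine coordinates $(x,w)\in\mathbb R^r\times\mathbb R^{d-r}$, changing $d_g$ by a bounded factor, in which $\nu$ has mean zero and covariance $I$, and*
$$\mathsf G_H\nu=\gamma\otimes\nu_w .$$
*Here $\gamma=\mathcal N(0,I_r)$ and $\nu_w$ is the $w$-marginal of $\nu$.*

*There are also diagonal matrices $A,D\succeq cI$ with $A+D=I$, and a vector $b$ with $|b|\le C$, such that the following holds. Put $\gamma^+=\mathcal N(b,A)$ and $p_t=\mathcal N(tb,tD)$. For every finite signed measure $\gamma(x)f(dx,dw)$,*
$$\mathsf T_{y,K(\nu)}(\gamma f)=\gamma^+\,(p_1*f),\tag{B.1}$$
*with convolution in $x$. The likelihood is proportional to $\gamma^+/\gamma$. In particular, $\mathsf T_y\mathsf G_H\nu=\mathsf L_y\mathsf G_H\nu$. Finally, $b=0$ if and only if $H^{\mathsf T}\Gamma^{-1}(y-H\mathcal M(\nu))=0$.*

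*Proof.* Write $m=\mathcal M(\nu)$ and $\mathcal C=\mathcal C(\nu)$. Take a singular value decomposition $\Gamma^{-1/2}H\mathcal C^{1/2}O=[U\operatorname{diag}(s_i),0]$, where $O$ is orthogonal, $U$ has $r$ orthonormal columns and $c\le s_i\le C$. Set
$$u=m+\mathcal C^{1/2}O(x,w),\qquad \tilde y=U^{\mathsf T}\Gamma^{-1/2}(y-Hm),$$
and define $A_{ii}=(1+s_i^2)^{-1}$ and $b_i=A_{ii}s_i\tilde y_i$.

Then $\Pi$ becomes the projection onto $x$. The likelihood is proportional to $\exp(-\frac12\sum_i(\tilde y_i-s_ix_i)^2)$, hence to $\gamma^+/\gamma$. The update fixes $w$ and sends $x'$ to
$$x=Ax'+b+(AD)^{1/2}\zeta,\qquad\zeta\sim\gamma .\tag{B.2}$$
If $x'\sim\gamma$, then $x\sim\gamma^+$ and $x-x'\sim p_1$, and these jointly Gaussian vectors are uncorrelated. So $\gamma(x')$ times the transition density of (B.2) equals $\gamma^+(x)p_1(x-x')$. This is (B.1). ∎

We work in these coordinates from now on and put
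$$q(\theta)=\tfrac12\theta^{\mathsf T}D\theta-b\cdot\theta,\qquad\text{so that}\qquad\partial_tp_t=q(\nabla)p_t .$$
Write $\nu=\gamma f$. Then $\mathsf L_y\nu=\lambda\gamma^+f$ for a constant $c\le\lambda\le C$. The residual $\sigma=p_1*f-\lambda f$ satisfies $\|\gamma^+\sigma\|_g\le C\mathcal E(\nu,y)$. A bar over a measure denotes the $x$-marginal of its total variation.

Since $\|D\|\le1-c$, we can fix $C_1\ge3$ such that, for large $L$,
$$p_1(x-x')\le e^{-L^2}\gamma(x')\qquad\text{if } |x|\le2L,\ |x'|>C_1L .\tag{B.3}$$
**For the rest of this appendix, $L$ is sufficiently large and $\mathcal E(\nu,y)\le e^{-C_*L^2}$.** The constant $C_*$ is chosen so that this implies $\bar\sigma(B_{C_1L})\le e^{-L^2}$.

Define
$$F_0=\mathbf 1_{\{|x|\le C_1L\}}f,\qquad F_t=\lambda^{-t}p_t*F_0 .$$
For $t>0$ we write $F_t=F_t(x,dw)\,dx$.

### B.2 Consequences of Positivity

**Lemma B.2 (Mixture Representation).** *For a small $c_0\in(0,1]$ and $n=\lfloor c_0L\rfloor$, the following bounds hold:*
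$$\bar F_0(B_\rho)\le Ce^{C\rho}\qquad(\rho\ge0),\tag{B.4}$$
$$\|F_{k+1}(x,\cdot)-F_k(x,\cdot)\|_1\le e^{-3L}\qquad(|x|\le L,\ k=1,\dots,2n),\tag{B.5}$$
$$|\gamma F_n-\nu|\big[1+|x|^2\big]\le e^{-L}.\tag{B.6}$$
*Let $\Omega=(I+nD)^{-1}$. The normalization $\tilde\nu$ of $\gamma F_n$ is the law of $(V+Z,W)$, where $Z\sim\mathcal N(0,I-\Omega)$ is independent of $(V,W)$, and*
$$|V|\le C,\qquad \mathbb E|V|^2\le C/L.$$

*Proof.* **Step 1: growth.** For $\rho\ge1$ and $|x'|\le\rho+1$, we have $\int_{B_\rho}p_1(x-x')\,dx\ge c$. Since $f\ge0$,
$$c\bar f(B_{\rho+1})\le(p_1*\bar f)(B_\rho)\le\lambda\bar f(B_\rho)+\bar\sigma(B_\rho).$$
Iterating from $\bar f(B_1)\le C$ up to radius $C_1L$ gives (B.4).

**Step 2: iteration.** Let $\sigma_0=p_1*F_0-\lambda F_0$. Its total variation is at most $e^{CL}$ by (B.4). On $\{|x|\le2L\}$ it equals $\sigma-p_1*(f-F_0)$. Since $\int\gamma\,d\bar f=1$, (B.3) gives $\bar\sigma_0(B_{2L})\le e^{-L^2/2}$.

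We have $F_{k+1}-F_k=\lambda^{-k-1}p_k*\sigma_0$. If $2n|b|\le L/2$ and $1\le k\le2n$, then $p_k\le C$ everywhere and $p_k\le Ce^{-L^2/(16n)}$ outside $B_L$. The left side of (B.5) is therefore at most
$$Ce^{Cn}\big(e^{-L^2/2}+e^{CL-L^2/(16n)}\big),$$
with $C$ independent of $c_0$. This proves (B.5) for small $c_0$. Summing over $k$, and using $F_1-F_0=\sigma_0/\lambda$, gives $\overline{F_n-f}(B_L)\le e^{-2L}$.

**Step 3: tails.** If $|x'|>L$, the update (B.2) satisfies $|x|\ge c|x'|$ with probability at least $1/2$. Hence
$$\nu\big[(1+|x|^2)\mathbf 1_{|x|>L}\big]\le C\,\mathsf T_y\nu\big[(1+|x|^2)\mathbf 1_{|x|>cL}\big]\le Ce^{-cL^2}.$$
In the last step we replaced $\mathsf T_y\nu$ by $\mathsf L_y\nu$ and used $\gamma^+/\gamma\le Ce^{-c|x|^2}$. The same tail bound holds for $\gamma F_n$, because $\bar F_n$ has density at most $e^{CL}$. This proves (B.6).

**Step 4: the mixture.** As a function of $x$, the product $\gamma(x)p_n(x-x')$ is proportional to $\mathcal N(\Omega(x'+nb),I-\Omega)$. The centre is bounded for $|x'|\le C_1L$, which gives the representation. By (B.6), $\mathbb E|V+Z|^2=r+O(e^{-L})$. Thus $\mathbb E|V|^2=\operatorname{tr}\Omega+O(e^{-L})\le C/L$. ∎

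For measurable $\psi:\mathbb R^{d-r}\to[0,1]$, put $F^\psi(x)=\int\psi(w)F_n(x,dw)$. Write $F$ for the case $\psi=1$, and define
$$\Phi(z)=(\gamma*F)(z)=e^{-|z|^2/2}\int e^{z\cdot x}\gamma(x)F(x)\,dx .$$
By (B.6) and the normalization of $\nu$,
$$|\Phi(0)-1|+|\nabla\Phi(0)|+|\nabla^2\Phi(0)|\le Ce^{-L}.\tag{B.7}$$

**Lemma B.3 (Elliptic Equation).** *For all $\psi$, all $x,z\in\mathbb R^r$ and $k=0,1,2$,*
$$|q(\nabla)F^\psi(x)|\le Ce^{-cL+C|x|},\qquad|\nabla^kq(\nabla)\Phi(z)|\le Ce^{-cL+C|z|}.$$

*Proof.* Fix $|x|\le L$ and let $\phi(t)=\int\psi(w)F_t(x,dw)$. This function is analytic for $\operatorname{Re}t>0$ and almost constant on integers. As in Carlson's theorem, we show that slow growth in the imaginary direction prevents oscillation between the integers.

By (B.4), $\phi(1)\le Ce^{C|x|}$. By (B.5), the same bound holds for $\phi(k)$, $k=1,\dots,2n$.

Let $l=\lfloor c_2n\rfloor$ with $c_2\le1/4$, and let $t\in\mathbb C$ lie within distance $l$ of $[n,n+l]$. Put $k=\lceil|t|^2/\operatorname{Re}t\rceil$. Then
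$$k\le2n,\qquad\operatorname{Re}(1/t)\ge1/k,\qquad0\le k-\operatorname{Re}t\le1+2l^2/n .$$
The formula
$$p_t(z)=\frac{(2\pi t)^{-r/2}}{\sqrt{\det D}}\exp\Big(-\frac{z^{\mathsf T}D^{-1}z}{2t}+z^{\mathsf T}D^{-1}b-\frac t2\,b^{\mathsf T}D^{-1}b\Big)$$
shows that $|\lambda^{-t}p_t|\le Ce^{Cl^2/n}\lambda^{-k}p_k$ pointwise. Since $\psi F_0\ge0$, we get $|\phi(t)|\le Ce^{Cl^2/n+C|x|}$. Cauchy's estimate and $l!/l^l\le2^{1-l}$ then give, for small $c_2$,
$$\sup_{[n,n+l]}|\phi^{(l)}|\le C2^{-l}e^{Cl^2/n+C|x|}\le Ce^{-l/2+C|x|}.$$

Let $\Delta_+$ denote the forward difference. Newton interpolation at $n,\dots,n+l-1$ gives
$$\Big|\phi'(n)-\sum_{j=1}^{l-1}\frac{(-1)^{j-1}}j\Delta_+^j\phi(n)\Big|\le\frac1l\sup_{[n,n+l]}|\phi^{(l)}| .$$
By (B.5), the sum has modulus at most $2^le^{-3L}\le e^{-L}$. Since $\phi'(n)=(q(\nabla)-\log\lambda)F^\psi(x)$, we obtain
$$F^\psi(x)\le Ce^{C|x|},\qquad|(q(\nabla)-\log\lambda)F^\psi(x)|\le Ce^{-cL+C|x|}.\tag{B.8}$$
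Both left sides are at most $e^{CL}$ everywhere, by (B.4). So (B.8) also holds for $|x|>L$ after enlarging $C$.

Convolving (B.8) with $\gamma$, evaluating at zero and using (B.7) gives $|\log\lambda|\le Ce^{-cL}$. This proves the first claim. The second follows by convolving with derivatives of $\gamma$. ∎

### B.3 Bounds on the Defect

For $\nu\in\mathcal K_R$, both $\nu$ and $\gamma\otimes\nu_w$ have bounded fourth moments. Hence
$$\|\nu-\gamma\otimes\nu_w\|_g\le C/L+|\nu-\gamma\otimes\nu_w|\big[g\mathbf 1_{g\le L}\big].\tag{B.9}$$

**Lemma B.4 (Any Rank).** *We have $\|\nu-\gamma\otimes\nu_w\|_1\le CL^{-1/2}$. If $\nu\in\mathcal K_R$, then $\mathcal D(\nu)\le CL^{-1/2}$.*

*Proof.* By (B.6), replacing $\nu$ by $\tilde\nu$ costs $Ce^{-L}$ in total variation. For bounded $v$,
$$\|\mathcal N(v,I-\Omega)-\gamma\|_g\le C(|v|+1/L).$$
Conditioning on $(V,W)$ proves the first claim. It also bounds the last term in (B.9) by
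$$CLe^{-L}+C\,\mathbb E\big[g(W)\mathbf 1_{g(W)\le L}(|V|+1/L)\big].$$
Since $\mathbb E[g(W)^2\mathbf 1_{g(W)\le L}]\le C+CL^2e^{-L}$, the Cauchy–Schwarz inequality proves the second claim. ∎

**Lemma B.5 (Rank One).** *Let $r=1$ and $\nu\in\mathcal K_R$. Then $\mathcal D(\nu)\le C/L$. If $d=1$, then $\mathcal D(\nu)\le Ce^{-cL}$.*

*Proof.* Let $\kappa=2b/D$. The kernel of $q(\partial_x)$ is spanned by $1$ and
$$h(x)=\big(e^{\kappa(x-\kappa/2)}-1\big)/\kappa,$$
where $h(x)=x$ if $\kappa=0$. Note that $\gamma[h]=0$ and $\gamma[xh]=1$.

By Lemma B.3 and variation of constants, $F^\psi$ is a combination of $1$ and $h$ up to $O(e^{-cL+C|x|})$. We identify the coefficients by integrating against $\gamma$ and $x\gamma$ and using (B.6):
$$F^\psi(x)=\nu[\psi]+\nu[x\psi]\,h(x)+O(e^{-cL+C|x|}).$$
If $d=1$, this reads $F=1+O(e^{-cL+C|x|})$, and (B.6) gives the result.

If $d>1$, let $v(w)=\mathbb E_\nu[x\mid w]$. Taking the supremum over $\psi$ gives
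$$\|F_n(x,\cdot)-(1+h(x)v)\nu_w\|_1\le Ce^{-cL+C|x|}.\tag{B.10}$$
Let $\rho=c_3L$ with $c_3$ small, and put $h_\pm=\pm h(\kappa/2\pm\rho)$. Then $h_\pm\ge c$ and
$$h_+h_-=\big(2\sinh(\kappa\rho/2)/\kappa\big)^2\ge\rho^2 .$$
Let $\tilde v$ be the truncation of $v$ to $[-1/h_+,1/h_-]$. Since $F_n\ge0$, (B.10) at $x=\kappa/2\pm\rho$ gives $\nu_w[|v-\tilde v|]\le Ce^{-cL}$.

As in the Bhatia–Davis inequality, we integrate $(\tilde v+1/h_+)(1/h_--\tilde v)\ge0$. Since $\nu_w[v]=0$, this yields
$$\nu_w[\tilde v^2]\le\rho^{-2}+Ce^{-cL}\le CL^{-2}.$$
By (B.6) and (B.10), $\nu$ is within $Ce^{-cL}$ of $(1+h\tilde v)\,\gamma\otimes\nu_w$ in total variation. Now (B.9) and Cauchy–Schwarz give $\mathcal D(\nu)\le C/L$. ∎

**Lemma B.6 (Full Rank).** *If $r=d\ge2$, then $\mathcal D(\nu)\le CL^{-3/2}$. If $r=d=2$, then $\mathcal D(\nu)\le CL^{-2}$.*

*Proof.* **Step 1: fourth moments of $V$.** Let $Z'\sim\mathcal N(0,\Omega)$ be independent of $Z$. Lemma B.2 gives $\mathbb Ee^{z\cdot V}=e^{z^{\mathsf T}\Omega z/2}\Phi(z)/\Phi(0)$. By (B.7), for multi-indices with $1\le|\mathbf k|\le4$,
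$$\mathbb EV^{\mathbf k}=\mathbb E(Z')^{\mathbf k}+\partial^{\mathbf k}\Phi(0)/\Phi(0)+O(e^{-L}).\tag{B.11}$$
Write $q_2(\theta)=\frac12\theta^{\mathsf T}D\theta$. The identity
$$q_2^2=(q_2+b\cdot\theta)\,q+(b\cdot\theta)^2,$$
together with Lemma B.3 and (B.7), gives $q_2(\nabla)^2\Phi(0)=O(e^{-cL})$. Thus $\mathbb Eq_2(V)^2=\mathbb Eq_2(Z')^2+O(e^{-cL})$, and so $\mathbb E|V|^4\le CL^{-2}$.

**Step 2: Taylor expansion.** The laws of $V+Z$ and $Z'+Z$ are $\tilde\nu$ and $\gamma$. Expand the density of $v+Z$ to third order in $v$. The remainder has $g$-norm at most $C|v|^4(1+|v|^2)$. By (B.6), (B.7) and (B.11),
$$\mathcal D(\nu)\le C\big(L^{-2}+|\nabla^3\Phi(0)|\big).\tag{B.12}$$
Moreover, $|\nabla^3\Phi(0)|\le C\mathbb E|V|^3+Ce^{-L}\le CL^{-3/2}$. This proves the first claim.

**Step 3: the plane.** Let $d=2$. After a linear change of variables with bounded distortion, $q(\nabla)=\frac12\Delta-\beta\partial_1$ with $0\le\beta\le C$. Let $2\le\rho\le L$. Call a quantity *negligible* if it is bounded by $Ce^{-cL+C\rho}$, with constants independent of $\rho$.

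Put $U=e^{-\beta z_1}(\Phi/\Phi(0)-1)$, so that $U\ge-e^{-\beta z_1}$. By Lemma B.3, $(\Delta-\beta^2)U$ is negligible in $C^2(B_\rho)$. Let $U_0$ solve $(\Delta-\beta^2)U_0=0$ in $B_\rho$, with $U_0=U$ on the boundary. By the maximum principle and interior Schauder estimates, $U-U_0$ is negligible in $C^3(B_1)$.

In polar coordinates $(s,\varphi)$,
$$U_0=\sum_{k\in\mathbb Z}a_k\,j_{|k|}(s)e^{ik\varphi},\qquad j_k(s)=s^k\sum_{l\ge0}\frac{k!\,(\beta s/2)^{2l}}{l!\,(k+l)!}.$$
By (B.7), $a_k$ is negligible for $|k|\le2$. Hence $|\nabla^3\Phi(0)|\le C|a_3|$ up to a negligible term.

Let $\langle\cdot\rangle$ denote the average over $\partial B_\rho$, and put $\chi=(1+\cos\varphi)^2$ and $\tau=\beta\rho$. Since $\chi$ is a trigonometric polynomial of degree two, both $\langle U_0\chi\rangle$ and $\langle U_0\chi e^{-i\varphi}\rangle-\frac14a_3j_3(\rho)$ are negligible. On the circle, $U_0+e^{-\tau\cos\varphi}\ge0$. Therefore, up to a negligible term,
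$$\tfrac14|a_3|\,j_3(\rho)\le2\langle\chi e^{-\tau\cos\varphi}\rangle .$$

If $\tau\le1$, the right side is bounded and $j_3(\rho)\ge\rho^3$. If $\tau\ge1$, Laplace's method bounds the right side by $Ce^\tau\tau^{-5/2}$. In that case $j_3(\rho)=48\beta^{-3}I_3(\tau)\ge c\beta^{-3}e^\tau\tau^{-1/2}$, where $I_3$ is the modified Bessel function. In both cases,
$$|\nabla^3\Phi(0)|\le C(\rho^{-3}+\beta\rho^{-2})+Ce^{-cL+C\rho}.$$
Take $\rho$ to be a small multiple of $L$ and apply (B.12). ∎

## Appendix C. Technical Result for Theorem 2.4

For $S\succ0$ and $\theta\in\mathbb C^d$, let
$$e^S_\theta(u)=\exp\big(\theta^{\mathsf T}S^{-1}u-\tfrac12\theta^{\mathsf T}S^{-1}\theta\big).$$
We regard $q$ as a polynomial on $\mathbb C^d$ that depends on the first $r$ coordinates. The functionals below act on entire functions of $\theta$.

**Lemma C.1.** *Fix $S\succ0$ and $\epsilon>0$. Assume that $b=0$ if $1=r<d$, and that $b\ne0$ if $r\ge2$. For large $L$ there is a functional $\Lambda=\Lambda'+a\delta_{\theta_*}$, with $0\le a\le1$ and $\theta_*$ real, satisfying (P1)–(P4) below. The functional $\Lambda'$ is real on real polynomials. It is a combination of at most eight point evaluations of a function or its first derivatives, with nodes and coefficients bounded in $L$.*

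- (P1) *$\Lambda((e^q-1)\phi)=0$ for every entire $\phi$.*
- (P2) *$\Lambda$ annihilates polynomials of degree at most two, and functions of the last $d-r$ coordinates.*
- (P3) *$|S^{-1}\theta_*|\le\epsilon$, and $|\Lambda'e^S_\theta|+|\nabla_u\Lambda'e^S_\theta|\le\epsilon$ on $B_{2L}$.*
- (P4) *For some fixed $z\in\mathbb R^d$, $\omega_L^{-1}\Lambda e^{iz\cdot\theta}$ has a nonzero limit. For $d=1$, the constant in $\omega_L$ is taken sufficiently large.*

*Proof.* We may multiply $\Lambda$ by a small constant at the end. So the second bound in (P3) is needed only with some constant independent of $L$.

For (P4), it suffices that $\omega_L^{-1}\Lambda$ converge on entire functions to a finite combination $\Lambda_\infty$ of derivative evaluations that is nonzero on some polynomial. The entire function $z\mapsto\Lambda_\infty e^{iz\cdot\theta}$ then has a nonzero Taylor coefficient. Except in the last case, we take $a=0$ and $\theta_*=0$.

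**Case $d=1$.** Choose $\theta_k$ with $q(\theta_k)=2\pi ik$ for $k=1,\dots,4$. Using third divided differences, set
$$\Lambda\phi=e^{-CL}\big(\phi[\theta_1,\dots,\theta_4]+\phi[\bar\theta_1,\dots,\bar\theta_4]\big).$$
Properties (P1) and (P2) are immediate, (P3) holds for large $C$, and $e^{CL}\Lambda\theta^3=2$.

**Case $1=r<d$.** Let $\mathbf e_d$ be the last coordinate vector, and define
$$\square\phi(\theta)=\phi(\theta+i\mathbf e_d)-2\phi(\theta)+\phi(\theta-i\mathbf e_d).$$
This operator maps quadratic polynomials to constants. Set $\Lambda\phi=L^{-1}(\partial_1\square\phi)(0)$, which gives (P2). Since $b=0$, $e^q-1$ vanishes to second order on $\{\theta_1=0\}$, which gives (P1). The nodes are imaginary, so $\partial_{\theta_1}e^S_\theta$ and its gradient are $O(1+|u|)$. This gives (P3). Finally, $L\Lambda(\theta_1\theta_d^2)=-2$.

**Preparation for $r\ge2$.** Choose a basis $v_1,\dots,v_r$ of $\mathbb R^r$ in which
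$$q\Big(\sum_kt_kv_k\Big)=\tfrac12\sum_kt_k^2-\beta t_1,\qquad\beta>0 .$$
For real $s=(s_2,\dots,s_r)$ put
$$\vartheta(s)=\big(\beta-\sqrt{\beta^2+|s|^2}\big)v_1+i\sum_{k\ge2}s_kv_k ,$$
with omitted entries of $s$ understood to be zero. Then $q(\vartheta(s))=0$ and $\overline{\vartheta(s)}=\vartheta(-s)$.

If $|s|\le2L^{-1/2}$, then $\operatorname{Re}\vartheta(s)=O(1/L)$. So $e^S_{\vartheta(s)}$ and its gradient are bounded on $B_{2L}$, also after the shifts $\pm i\mathbf e_d$. Bounded combinations of evaluations at such nodes therefore satisfy (P1) and the required bound in (P3).

**Case $2\le r<d$.** Set
$$\Lambda\phi=\frac1{2i}\Big(\square\phi\big(\vartheta(L^{-1/2})\big)-\square\phi\big(\vartheta(-L^{-1/2})\big)\Big).$$
This functional is real and satisfies (P2). Also $L^{1/2}\Lambda\phi\to(v_2\cdot\nabla\square\phi)(0)$, which equals $-2$ for $\phi=t_2\theta_d^2$.

**Case $r=d\ge3$.** Set
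$$\Lambda\phi=i\sum_{k=0}^5(-1)^k\phi\Big(\vartheta\big(L^{-1/2}\cos\tfrac{k\pi}3,\ L^{-1/2}\sin\tfrac{k\pi}3\big)\Big).$$
Conjugation exchanges the terms $k$ and $k+3$, so $\Lambda$ is real. On the nodes, a quadratic polynomial is a trigonometric polynomial of degree at most two in $k\pi/3$. It is therefore orthogonal to $(-1)^k$, which gives (P2).

By Taylor's formula, $L^{3/2}\Lambda$ converges to a combination of third derivatives at zero. Its value on $t_2^3$ is $\sum_k(-1)^k\cos^3(k\pi/3)=3/2$.

**Case $r=d=2$.** Fix a real point $\theta_*$ on the ellipse $\{q=0\}$ with $t_2(\theta_*)\ne0$ and $|S^{-1}\theta_*|\le\epsilon$. We seek
$$\Lambda\phi=L^{-2}\phi(\theta_*)+\sum_{k=-2}^2c_k\,\phi\big(\vartheta(kL^{-1/2})\big).$$
Together with $q$, the polynomials $(P_0,\dots,P_4)=(1,t_2,t_1,t_1t_2,t_1^2)$ span all polynomials of degree at most two. So (P2) amounts to the system
$$\sum_kc_k\,L^{j/2}P_j\big(\vartheta(kL^{-1/2})\big)=-L^{j/2-2}P_j(\theta_*),\qquad j=0,\dots,4 .$$
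We have $P_j(\vartheta(s))=m_js^j(1+O(s^2))$ with $m_j\ne0$. The matrix of the system thus converges to the invertible matrix $(m_jk^j)$, and the right side is bounded. For large $L$ there is a unique solution, and it is bounded in $L$. Uniqueness gives $c_{-k}=\bar c_k$, so $\Lambda$ is real.

For entire $\phi$, let $P_\phi$ be the unique combination of the $P_j$ such that $(\phi-P_\phi)(\vartheta(s))=O(s^5)$. Then
$$L^2\Lambda\phi=L^2\Lambda(\phi-P_\phi)\longrightarrow(\phi-P_\phi)(\theta_*).$$
For $\phi=t_2^5$ we have $P_\phi=0$, so the limit is nonzero. ∎
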